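# The Merit Functions That Provide Global Error Bounds for Uniform $P$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Yamashita and Fukushima found a family of merit functions that provide global error bounds for the nonlinear complementarity problem whenever the underlying map $F$ is a uniform $P$-function and a solution exists. We determine all merit functions $G(x,F(x))$, with $G$ lower semicontinuous, that have this property. The constant in the bound may depend on $F$. The characterization consists of one condition near the complementarity set and one at infinity, and it is the same whether or not $F$ is required to be continuous. For sums of NCP-functions in dimension $n\ge2$, we also obtain necessary and sufficient conditions when $F$ is locally Hölder continuous with exponent $\alpha\le 1$ and has growth of order $d\ge 1$. For such uniform $P$-functions, the error is bounded by a multiple of $r^{1/(2-\alpha)}+r^d$, where $r$ is the natural residual. For $n\ge2$, this function of $r$ is optimal up to a constant factor.

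**Key words:** Nonlinear complementarity problem, uniform $P$-function, NCP-function, global error bound, natural residual, interpolation.

## 1. Introduction

Let
$$\mathcal C_n:=\{(z,w)\in\mathbb R^n\times\mathbb R^n \mid z\ge0,\ w\ge0,\ \langle z,w\rangle=0\}.$$
Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with $(x,F(x))\in\mathcal C_n$; see [1]. Many methods for the NCP judge a trial point $x$ by a function of the pair $(x,F(x))$. We study when such a function controls the distance to the solution.

**Definition 1.1** *A residual is a lower semicontinuous function $G:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ whose zero set is $\mathcal C_n$. A residual with $n=1$ is called a (nonnegative) NCP-function. If the NCP has a unique solution $x^*$, we say that $G$ provides a global error bound for $F$ if there is a $\tau>0$, which may depend on $F$, such that*
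$$\|x-x^*\|^2\le\tau\,G(x,F(x))\quad\text{for all }x\in\mathbb R^n. \tag{1}$$

The exponent 2 is only a normalization. If $\theta$ is continuous and strictly increasing with $\theta(0)=0$, then a bound of the form $\|x-x^*\|\le\tau\theta(G(x,F(x)))$ amounts to (1) for the residual $\theta(G)^2$.

We use the following classes of maps.

**(a)** $F$ is strongly monotone with modulus $\mu>0$ if $\langle x-u,F(x)-F(u)\rangle\ge\mu\|x-u\|^2$ for all $x,u\in\mathbb R^n$.

**(b)** $F$ is a uniform $P$-function with modulus $\mu>0$ if
$$\max_{1\le i\le n}(x_i-u_i)(F_i(x)-F_i(u))\ge\mu\|x-u\|^2\quad\text{for all }x,u\in\mathbb R^n. \tag{2}$$

**(c)** $\mathcal P$ is the class of uniform $P$-functions whose NCP has a solution. This solution, denoted by $x^*$, is unique by (2). Every continuous uniform $P$-function belongs to $\mathcal P$; see [1].

**(d)** For $0\le\alpha\le1$ and $1\le d\le\infty$, the class $\mathcal P(\alpha,d)$ consists of those $F\in\mathcal P$ that are locally Hölder continuous with exponent $\alpha$ and satisfy $\|F(x)\|=O(\|x\|^d)$ as $\|x\|\to\infty$. The first requirement is dropped if $\alpha=0$, and the second if $d=\infty$. Thus $\mathcal P(0,\infty)=\mathcal P$.

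If $F$ is a globally Lipschitz continuous uniform $P$-function, then $\|x-x^*\|$ is bounded by a multiple of the natural residual
$$r(x):=\max_{1\le i\le n}|\min\{x_i,F_i(x)\}|;$$
see [1, 2, 3]. The implicit Lagrangian and the squared Fischer–Burmeister function lie between positive multiples of $r^2$ [4, 5], so they inherit this bound. Luo and Tseng [6] introduced merit functions that need no Lipschitz assumption when $F$ is strongly monotone. Kanzow, Yamashita and Fukushima [7] then considered
$$g(x)=\sum_{i=1}^n\big(\psi_0(x_iF_i(x))+\psi_i(-x_i,-F_i(x))\big), \tag{3}$$
where $\psi_0:\mathbb R\to[0,\infty)$ and $\psi_i:\mathbb R^2\to[0,\infty)$ are continuous and vanish exactly on the nonpositive orthant. Their main result [7, Theorem 3.1] states that, if
$$\psi_i(t)\ge c\|[t]_+\|^p\quad\text{for all }t\text{ and }i=0,1,\dots,n \tag{4}$$
with some $c,p>0$, then for each $F\in\mathcal P$ there is a $\tau>0$ with
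$$\|x-x^*\|^2\le\tau g(x)^{1/p}\quad\text{for all }x\in\mathbb R^n. \tag{5}$$
They also asked whether the three classical merit functions mentioned above provide global error bounds without Lipschitz continuity.

Later work produced further NCP-functions containing a product term [8, 9] and error bounds under $R_0$-type conditions [10]. For strongly monotone variational inequalities without Lipschitz continuity, Huang and Ng [11] showed that the regularized gap function provides an error bound, whereas the D-gap function, which generalizes the implicit Lagrangian, need not. A bound in terms of the normal map is given in [12]. These results concern particular merit functions. There are also slope criteria for a single given function to have an error bound [13], and necessary conditions and sufficient conditions for the D-gap function of a given problem [14]. We know of no earlier characterization of the merit functions that work for the whole class $\mathcal P$.

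We prove the following results.

1. A residual provides a global error bound for every $F\in\mathcal P$ if and only if it satisfies two explicit conditions that do not involve $F$ (Theorem 4.1). There is a corresponding, but different, characterization for strongly monotone maps (Theorem 4.2).
2. For sums of NCP-functions and $n\ge2$, each class $\mathcal P(\alpha,d)$ admits a characterization by inequalities in two real variables (Theorem 5.1).
3. For the functions (3), assumption (4) can be replaced by a weaker one, which is also necessary when $n\ge2$. It requires no growth of $\psi_1,\dots,\psi_n$ at infinity (Corollary 6.1).
4. For $n\ge2$ and $d<\infty$, the best bound on $\mathcal P(\alpha,d)$ in terms of the natural residual is $r^{1/(2-\alpha)}+r^d$, up to a constant factor. For $n\ge2$ and $d=\infty$, no fixed function of $r$ gives a bound (Corollary 6.2).

In view of [11], the mere failure of a linear bound in terms of $r$ is to be expected. The last result answers the question of [7] by determining the exact loss.

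Section 2 describes the sequences that can lie on the graph of a uniform $P$-function. Section 3 proves converse statements by interpolation. The characterizations follow in Sections 4 and 5, and Section 6 applies them to particular merit functions. Section 7 contains some final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $l_1$ and maximum norms, and $[t]_+$ is the componentwise positive part of $t$. For positive sequences, $u_k\asymp v_k$ means that $u_k/v_k$ is bounded and bounded away from zero. Subsequences are not relabeled.

## 2. Uniform $P$-functions

This section collects three properties of uniform $P$-functions. None of them requires continuity.

**Lemma 2.1** *A uniform $P$-function on $\mathbb R^n$ is bounded on bounded sets.*

**Proof.** Otherwise there is a sequence $x^k\to\bar x$ such that $\|F(x^k)\|\to\infty$ and each $F_i(x^k)$ has a limit in $[-\infty,\infty]$. Put $\sigma_i=\pm1$ if this limit is $\pm\infty$, and $\sigma_i=0$ if it is finite. Then $\sigma\ne0$. For $u=\bar x+\sigma$, the product $(u_i-x_i^k)(F_i(u)-F_i(x^k))$ tends to $-\infty$ if $\sigma_i\neq0$ and to $0$ if $\sigma_i=0$. Since $\|u-x^k\|\to\|\sigma\|>0$, this contradicts (2). □

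**Lemma 2.2** *Let $F\in\mathcal P$ have modulus $\mu$, let $G$ be a residual, and let $\{x^k\}$ be a bounded sequence with $G(x^k,F(x^k))\to0$. Then there are a vector $w$ and an index $i$ such that, along a subsequence, $(x^k,F(x^k))\to(x^*,w)\in\mathcal C_n$ and*
$$(x_i^k-x_i^*)(F_i(x^k)-w_i)\ge\mu\|x^k-x^*\|^2. \tag{6}$$
*If $F$ is strongly monotone with modulus $\nu$, then also $\langle x^k-x^*,F(x^k)-w\rangle\ge\nu\|x^k-x^*\|^2$.*

**Proof.** By Lemma 2.1, we may assume that $(x^k,F(x^k))\to(z,w)$. Lower semicontinuity gives $G(z,w)=0$, so $(z,w)\in\mathcal C_n$. Passing to the limit in (2), we obtain
$$\max_i(u_i-z_i)(F_i(u)-w_i)\ge\mu\|u-z\|^2\quad\text{for all }u\in\mathbb R^n.$$
For $u=x^*$, the products on the left equal $-x_i^*w_i-z_iF_i(x^*)\le0$. Hence $z=x^*$. Taking $u=x^k$, and passing to a subsequence on which the maximizing index is constant, gives (6). The last assertion follows by the same passage to the limit in the definition of strong monotonicity. □

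The next lemma is a quantitative form of the truncation argument used in [15, 16] to prove boundedness of level sets.

**Lemma 2.3** *Let $F$ be a uniform $P$-function with modulus $\mu$, and let $\|x^k\|\to\infty$. Then there is an index $i$ such that, along a subsequence,*
$$|x_i^k|\to\infty,\qquad x_i^kF_i(x^k)\ge\frac\mu2\|x^k\|^2. \tag{7}$$
*If $\|F(x)\|=O(\|x\|^d)$ at infinity, with $1\le d<\infty$, one can require in addition that $|x_i^k|\ge\varepsilon\|x^k\|^{1/d}$ for some $\varepsilon>0$.*

**Proof.** By Lemma 2.1, $\omega(t):=\sup\{\|F(u)\| \mid \|u\|_\infty\le t\}$ is finite. Suppose that $x$ and $t>0$ satisfy
$$2\sqrt n\,t\le\|x\|,\qquad 4\omega(t)\le\mu\|x\|. \tag{8}$$
Put $u_j=x_j$ if $|x_j|\le t$, and $u_j=0$ otherwise. Then $\|x-u\|^2=\|x\|^2-\|u\|^2\ge\frac34\|x\|^2$. By (2), some index $i$ satisfies
$$(x_i-u_i)(F_i(x)-F_i(u))\ge\tfrac34\mu\|x\|^2>0.$$
Consequently $|x_i|>t$, $u_i=0$, and
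$$x_iF_i(x)\ge\tfrac34\mu\|x\|^2-\|x\|\,\omega(t)\ge\tfrac12\mu\|x\|^2.$$
If $t_k\to\infty$ slowly enough, then $(x^k,t_k)$ satisfies (8) for all large $k$. Under the growth assumption, $\omega(t)\le Ct^d$ for $t\ge1$, and we may take $t_k=\varepsilon\|x^k\|^{1/d}$ with a small $\varepsilon>0$. Finally, we pass to a subsequence on which $i$ is constant. □

## 3. Interpolation

We now show that, up to passing to a subsequence, (6) and (7) are the only restrictions imposed by the uniform $P$-property. The use of interpolation to obtain exact worst-case statements is familiar from the analysis of first-order methods [17]. There the data are finite and a Lipschitz constant is prescribed. Here the data are infinite and no such constant is available.

Fix a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**Lemma 3.1** *Let $\mu>0$ and $\langle x^k,y^k\rangle\ge\mu\|x^k\|^2>0$ for all $k$. Suppose that either*

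**(i)** *$(x^k,y^k)\to(0,0)$, or*

**(ii)** *$\langle x^k,y^k\rangle/\|y^k\|\to\infty$.*

*Then there is a continuous gradient map $H:\mathbb R^n\to\mathbb R^n$, strongly monotone with modulus $\mu/2$, such that $H(0)=0$ and $H(x^k)=y^k$ along a subsequence. In case (ii), $H$ can be taken to be $C^\infty$.*

**Proof.** Put $v^k=y^k-\frac\mu2x^k$. The hypothesis gives $\langle x^k,v^k\rangle\ge\frac12\langle x^k,y^k\rangle>0$ and $\|v^k\|\le\|y^k\|$. Define
$$\varepsilon_k=\frac{\langle x^k,v^k\rangle}{2\|x^k\|},\qquad \delta_k=\frac{\langle x^k,v^k\rangle}{6\|v^k\|},$$
and let $B_k$ be the closed ball with center $v^k$ and radius $\varepsilon_k$. Every $v\in B_k$ satisfies $\langle x^k,v\rangle\ge\frac12\langle x^k,v^k\rangle$ and $\|v\|\le\frac32\|v^k\|$. For such $v$, let
$$R_k(u;v)=\chi\!\left(\frac{\langle u,v\rangle}{\langle x^k,v\rangle}\right)v.$$
As a function of $u$, this is the gradient of a smooth convex function. Moreover,
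$$\|R_k(u;v)\|\le\tfrac32\|v^k\|,\qquad R_k(x^k;v)=v,\qquad R_k(u;v)=0\ \text{ if }\|u\|\le\delta_k. \tag{9}$$

Write $j\prec k$ for $j>k$ in case (i), and for $j<k$ in case (ii). We choose a subsequence on which
$$\|x^j\|\le\delta_k\ \text{ for }j\prec k,\qquad \tfrac32\sum_{j\prec k}\|v^j\|\le\varepsilon_k. \tag{10}$$
In case (i) this is possible because $x^k\to0$ and $v^k\to0$. In case (ii) it is possible because $\delta_k\ge\langle x^k,y^k\rangle/(12\|y^k\|)\to\infty$ and $\varepsilon_k\ge\mu\|x^k\|/4\to\infty$.

We claim that there are vectors $p^k\in B_k$ with
$$p^k=v^k-\sum_{j\prec k}R_j(x^k;p^j)\quad\text{for all }k. \tag{11}$$
By (9) and (10), the right-hand side lies in $B_k$ whenever $p^j\in B_j$ for all $j\prec k$. In case (ii), (11) is therefore a valid recursion. In case (i), we keep only the indices $j,k\le N$ and solve the resulting system by backward recursion. Since the balls $B_k$ are compact, a diagonal argument gives a sequence $N\to\infty$ along which every $p^k$ converges. The limits satisfy (11), because $R_j(x^k;\cdot)$ is continuous on $B_j$ and $\sum_j\|v^j\|<\infty$. This proves the claim.

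Now define
$$H(u)=\frac\mu2u+\sum_kR_k(u;p^k).$$
The series converges uniformly in case (i) and is locally finite in case (ii). Its sum is thus the gradient of a convex function, of class $C^1$ in case (i) and $C^\infty$ in case (ii). Clearly $H(0)=0$. At $u=x^k$, the terms with index $j$ such that $k\prec j$ vanish by (9) and (10). Hence (11) yields $H(x^k)=\frac\mu2x^k+v^k=y^k$. □

We pass from monotone maps to uniform $P$-functions by the following observation. Let $H$ be strongly monotone with modulus $\nu$, and let $\lambda_1,\dots,\lambda_n:\mathbb R\to\mathbb R$ be strongly monotone with modulus $c$. Then
$$F=(\lambda_1\circ H_1,\dots,\lambda_n\circ H_n) \tag{12}$$
is a uniform $P$-function with modulus $c\nu/n$. Indeed, for $x\ne u$ some $j$ satisfies $(x_j-u_j)(H_j(x)-H_j(u))\ge(\nu/n)\|x-u\|^2$, and composition with $\lambda_j$ multiplies this product by at least $c$.

**Lemma 3.2** *Let $i$ be a fixed index, $\mu>0$, and $x_i^ky_i^k\ge\mu\|x^k\|^2>0$ for all $k$. Suppose that either (i) $(x^k,y^k)\to(0,0)$ or (ii) $|x_i^k|\to\infty$. Then there is a continuous uniform $P$-function $F$ such that $F(0)=0$ and $F(x^k)=y^k$ along a subsequence.*

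**Proof.** Let $\eta=\mu/(2n)$. Put $\tilde y_i^k=y_i^k$, and for $j\ne i$ let $\tilde y_j^k$ be the projection of $y_j^k$ onto the interval $[-\eta\|x^k\|,\eta\|x^k\|]$. Since $|y_i^k|\ge\mu\|x^k\|$, we have
$$\langle x^k,\tilde y^k\rangle\ge\tfrac12x_i^ky_i^k\ge\tfrac\mu2\|x^k\|^2,\qquad \|\tilde y^k\|\le\tfrac32|y_i^k|.$$
In particular, $\langle x^k,\tilde y^k\rangle/\|\tilde y^k\|\ge|x_i^k|/3$. In either case, Lemma 3.1 gives a continuous strongly monotone map $H$ with $H(0)=0$ and $H(x^k)=\tilde y^k$ along a subsequence.

We treat the indices $j=1,\dots,n$ in turn, passing to a further subsequence each time. If $\tilde y_j^k=y_j^k$ for infinitely many $k$, we keep these $k$ and let $\lambda_j$ be the identity. Otherwise, for large $k$, the numbers $\tilde y_j^k$ and $y_j^k$ have the same sign and $|y_j^k|>|\tilde y_j^k|=\eta\|x^k\|$. The scalar pairs $(\tilde y_j^k,y_j^k)$ then satisfy the corresponding case of Lemma 3.1 with $n=1$ and $\mu=1$. We obtain a continuous strongly monotone function $\lambda_j$ with $\lambda_j(0)=0$ and $\lambda_j(\tilde y_j^k)=y_j^k$ along a subsequence. The map (12) has the required properties. □

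## 4. Global error bounds

The characterization uses a local condition and a condition at infinity on the residual $G$.

**(L)** For every $(z,w)\in\mathcal C_n$, every $\mu>0$, every index $i$, and every sequence $(x^k,y^k)\to(z,w)$ with $(x_i^k-z_i)(y_i^k-w_i)\ge\mu\|x^k-z\|^2>0$,
$$\liminf_{k\to\infty}\frac{G(x^k,y^k)}{\|x^k-z\|^2}>0.$$

**(I)** For every $\mu>0$, every index $i$, and every sequence $(x^k,y^k)$ with $|x_i^k|\to\infty$ and $x_i^ky_i^k\ge\mu\|x^k\|^2$,
$$\liminf_{k\to\infty}\frac{G(x^k,y^k)}{\|x^k\|^2}>0.$$

Our main theorem is as follows.

**Theorem 4.1** *For any $n\ge1$ and any residual $G$, the following statements are equivalent.*

**(a)** *$G$ provides a global error bound for every $F\in\mathcal P$.*

**(b)** *$G$ provides a global error bound for every continuous $F\in\mathcal P$.*

**(c)** *$G$ satisfies* (L) *and* (I).

**Proof.** It is clear that (a) implies (b).

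Suppose that (L) fails. Then there is a sequence as in (L) with $G(x^k,y^k)/\|x^k-z\|^2\to0$. Apply Lemma 3.2(i) to $(x^k-z,y^k-w)$, call the resulting map $\tilde F$, and put $F(x)=w+\tilde F(x-z)$. This is a continuous uniform $P$-function whose NCP has the solution $z$. Since $F(x^k)=y^k$ along a subsequence, (1) fails for every $\tau$. If (I) fails, Lemma 3.2(ii) gives a counterexample in the same way, with $x^*=0$. Thus (b) implies (c).

Finally, assume (c), and suppose that for some $F\in\mathcal P$ no $\tau$ satisfies (1). Then there are points $x^k\ne x^*$ with
$$\frac{G(x^k,F(x^k))}{\|x^k-x^*\|^2}\to0. \tag{13}$$
If $\{x^k\}$ is bounded, then $G(x^k,F(x^k))\to0$, and Lemma 2.2 gives a subsequence that violates (L). If it is unbounded, Lemma 2.3 gives a subsequence that violates (I), because $\|x^k-x^*\|/\|x^k\|\to1$ along that subsequence. Hence (c) implies (a). □

The same method settles the strongly monotone case. Let (L′) be condition (L) with the restriction on the sequence replaced by
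$$\langle x^k-z,y^k-w\rangle\ge\mu\|x^k-z\|^2>0,$$
still with $(x^k,y^k)\to(z,w)$. Let (I′) be condition (I) with the restrictions replaced by
$$\langle x^k,y^k\rangle\ge\mu\|x^k\|^2>0,\qquad \langle x^k,y^k\rangle/\|y^k\|\to\infty.$$

**Theorem 4.2** *For any $n\ge1$ and any residual $G$, the following statements are equivalent.*

**(a)** *$G$ provides a global error bound for every strongly monotone $F\in\mathcal P$.*

**(b)** *$G$ provides a global error bound for the gradient of every strongly convex $C^1$ function on $\mathbb R^n$.*

**(c)** *$G$ satisfies* (L′) *and* (I′).

**Proof.** We follow the proof of Theorem 4.1, using Lemma 3.1 in place of Lemma 3.2 and the last assertion of Lemma 2.2 in place of (6). It remains to replace Lemma 2.3.

Let $F$ be strongly monotone with modulus $\nu$, let $\|x^k\|\to\infty$, and put $y^k=F(x^k)$. Comparison with the origin gives $\langle x^k,y^k\rangle\ge\frac\nu2\|x^k\|^2$ for large $k$. Fix $t>0$ and put $u^k=ty^k/\|y^k\|$. Then
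$$\langle x^k,y^k\rangle-t\|y^k\|=\langle x^k-u^k,y^k\rangle\ge\nu\|x^k-u^k\|^2-\|x^k-u^k\|\,\|F(u^k)\|.$$
By Lemma 2.1, the right-hand side is positive for large $k$. Since $t$ is arbitrary, $\langle x^k,y^k\rangle/\|y^k\|\to\infty$, and (I′) applies. □

The two characterizations differ. The residual
$$G(x,y)=[\langle x,y\rangle]_++\|[-x]_+\|_1+\|[-y]_+\|_1$$
belongs to the class of Luo and Tseng [6]. It satisfies (L′) and (I′), because $\langle x-z,y-w\rangle\le\max\{1,\|z\|_\infty,\|w\|_\infty\}\,G(x,y)$ for $(z,w)\in\mathcal C_n$. For $n=2$, however, it equals $1$ at $x^k=(k,-1)$, $y^k=(k,k^2)$, and so it violates (I).

## 5. Sums of NCP-functions

We turn to residuals of the form
$$G(x,y)=\sum_{i=1}^n\phi_i(x_i,y_i), \tag{14}$$
where each $\phi_i$ is an NCP-function in the sense of Definition 1.1. For these we can treat all the classes $\mathcal P(\alpha,d)$. Consider the following conditions on an NCP-function $\phi$.

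**(A$_\alpha$)** For every $(z,w)\in\mathcal C_1$ and $L\ge1$, there is a $c>0$ such that
$$\phi(z+s,w+t)\ge c\,st$$
whenever $st>0$, $\max\{|s|,|t|\}\le c$, $|s|\le L|t|$ and $|t|^{2-\alpha}\le L|s|^\alpha$.

**(B$_d$)** For every $L\ge1$, there is a $c>0$ such that
$$\phi(a,b)\ge c\min\{ab,|a|^{2d}\}$$
whenever $ab>0$, $|a|\ge1/c$, $|a|\le L|b|$ and $|b|\le L|a|^{d^2}$.

For $d=\infty$, the powers $|a|^d$, $|a|^{2d}$ and $|a|^{d^2}$ are read as $+\infty$. For $\alpha=0$, the last restriction in (A$_\alpha$) holds automatically once $c\le1$.

**Theorem 5.1** *Let $0\le\alpha\le1$ and $1\le d\le\infty$. If every $\phi_i$ satisfies* (A$_\alpha$) *and* (B$_d$)*, then the residual (14) provides a global error bound for every $F\in\mathcal P(\alpha,d)$. Conversely, if $n\ge2$ and (14) provides a global error bound for every continuous $F\in\mathcal P(\alpha,d)$, then every $\phi_i$ satisfies* (A$_\alpha$) *and* (B$_d$).

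The converse needs interpolating maps with controlled regularity and growth. We construct them in the plane from localized skew-symmetric maps.

**Lemma 5.1** *Let $0\le\alpha\le1$, $1\le d\le\infty$ and $L\ge1$. Let $a_kb_k>0$ and $|a_k|\le L|b_k|$ for all $k$, and assume one of the following.*

**(i)** *$(a_k,b_k)\to(0,0)$ and $|b_k|^{2-\alpha}\le L|a_k|^\alpha$. In this case put $X_k=\sqrt{a_kb_k}$.*

**(ii)** *$|a_k|\to\infty$ and $|b_k|\le L|a_k|^{d^2}$. In this case put $X_k=\min\{\sqrt{a_kb_k},|a_k|^d\}$.*

*Then there is a continuous map $F:\mathbb R^2\to\mathbb R^2$ in $\mathcal P(\alpha,d)$ with $F(0)=0$ such that, along a subsequence,*
$$F(a_k,\xi_k)=(b_k,0)\quad\text{for some positive numbers }\xi_k\asymp X_k.$$

**Proof.** We may assume that $a_k,b_k>0$, by passing to a subsequence and, if necessary, replacing $F(x)$ at the end by $DF(Dx)$, where $D$ is the matrix $\operatorname{diag}(-1,1)$. In case (ii) we may also assume that $a_k,X_k\ge1$. Put $K_k=X_k/a_k$, so that $K_k\ge L^{-1/2}$. In case (i),
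$$K_kX_k=b_k\le LX_k^\alpha. \tag{15}$$
In case (ii) we have $K_kX_k\le b_k$ and, if $d<\infty$,
$$K_k\le a_k^{d-1},\qquad b_k\le LX_k^d. \tag{16}$$
The last inequality is the hypothesis when $X_k=a_k^d$. Otherwise $X_k=\sqrt{a_kb_k}\le a_k^d$, and so $b_k=X_k^2/a_k\le X_k^{2-1/d}\le X_k^d$.

*Step 1: a strongly monotone map.* We construct a continuous strongly monotone map $H\in\mathcal P(\alpha,d)$ with $H(0)=0$, of class $C^\infty$ in case (ii), and a number $\kappa>0$ such that, along a subsequence,
$$H(a_k,\xi_k)=(h_k,0),\qquad \xi_k\asymp X_k,\qquad h_k\asymp K_kX_k, \tag{17}$$
$$H_1(x)\le h_k/2\quad\text{for }\|x\|\le\kappa X_k. \tag{18}$$

Let $S(x_1,x_2)=(x_2,-x_1)$. If $\{K_k\}$ has a bounded subsequence, we take $H(x)=x+Sx$, $\xi_k=a_k$ and $h_k=2a_k$. We may therefore assume that $K_k\to\infty$ and $5\le K_1<K_2<\cdots$. In case (i), (15) then forces $\alpha<1$.

We first build two smooth monotone maps $T_\pm$ that are bounded, globally Lipschitz continuous, and equal to $\pm S$ on the unit ball. Let $\beta$ be a smooth function equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. Let $\zeta$ be a smooth function with $\zeta=0$ on $(-\infty,1]$, $\zeta''>0$ on $(1,4)$, and $\zeta''=0$ on $[4,\infty)$. The function $q(x)=\zeta(\|x\|)$ has a bounded gradient. Its Hessian has the eigenvalues $\zeta''(\|x\|)$ and $\zeta'(\|x\|)/\|x\|$, which are bounded and nonnegative, and are positive on the annulus $2\le\|x\|\le3$. Outside this annulus, the Jacobian of $\beta(x)Sx$ is skew-symmetric. Hence
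$$T_\pm(x)=\pm\beta(x)Sx+C\nabla q(x)$$
has the stated properties for large $C$. Let $M\ge1$ bound both $\|T_\pm(x)\|$ and the Lipschitz constants of $T_\pm$.

In case (i), put $U=T_+$ and $\rho_k=3X_k$, and pass to a subsequence on which
$$\rho_{k+1}\le\rho_k/2,\qquad 3M\sum_{j>k}b_j\le X_k/2.$$
In case (ii), put $U=S+T_-$ and $\rho_k=a_k/(4M)$, and pass to a subsequence on which
$$\rho_{k+1}\ge3X_k,\qquad X_{k+1}\ge2X_k.$$
With $K_0=0$, define in both cases
$$H(x)=x+\sum_{j\ge1}(K_j-K_{j-1})\,\rho_j\,U(x/\rho_j).$$
In case (i), the $j$th term has norm at most $3Mb_j$, so the series converges uniformly. In case (ii), it vanishes for $\|x\|\le\rho_j$, so the series is locally finite and $H$ is smooth. In both cases $H$ is continuous and strongly monotone, and $H(0)=0$.

We claim that
$$\|H(x)-x-K_kSx\|\le X_k/2\quad\text{for }\|x\|\le3X_k. \tag{19}$$
In case (i), the terms with $j\le k$ add up to $K_kSx$, and the others contribute at most $3M\sum_{j>k}b_j\le X_k/2$. In case (ii), the estimate even holds for $\|x\|\le\rho_{k+1}$. There the terms with $j>k$ vanish, and the sum of the others differs from $K_kSx$ by at most
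$$M\sum_{j\le k}K_j\rho_j=\tfrac14\sum_{j\le k}X_j\le X_k/2.$$

The points $(a_k,\xi)$ with $X_k/2\le\xi\le3X_k/2$ have norm less than $3X_k$. At these points, (19) gives $|H_2(a_k,\xi)-(\xi-X_k)|\le X_k/2$. By the intermediate value theorem, $H_2(a_k,\xi_k)=0$ for some $\xi_k$ in this interval. By (19) again, $h_k:=H_1(a_k,\xi_k)$ satisfies
$$(K_k-1)X_k/2\le h_k\le2K_kX_k.$$
This proves (17). If $\|x\|\le X_k/16$, then (19) and $K_k\ge5$ give
$$H_1(x)\le\frac{K_k+9}{16}X_k\le\frac{K_k-1}{4}X_k\le\frac{h_k}2,$$
which proves (18).

It remains to check that $H\in\mathcal P(\alpha,d)$. In case (i), $H(x)-x$ is bounded, so the growth condition holds. Suppose that $0<\alpha<1$. By (15), $K_j\le3L\rho_j^{\alpha-1}$. With $\delta=\|x-x'\|>0$, we obtain
$$\|H(x)-H(x')\|\le\delta+3LM\Big(\delta\sum_{\rho_j>\delta}\rho_j^{\alpha-1}+2\sum_{\rho_j\le\delta}\rho_j^\alpha\Big)\le\delta+C'\delta^\alpha,$$
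since $\rho_{j+1}\le\rho_j/2$ allows both sums to be bounded by geometric series. In case (ii), $H$ is smooth, and only the growth for $d<\infty$ needs checking. If $\rho_k\le\|x\|\le\rho_{k+1}$, then $a_k\le4M\|x\|$. The extended form of (19) and (16) therefore give, uniformly in $k$,
$$\|H(x)\|\le(1+a_k^{d-1})\|x\|+a_k^d/2=O(\|x\|^d).$$

*Step 2: adjustment of the first component.* Since $h_k\asymp K_kX_k\le b_k$, there is a $c>0$ such that $m_k:=b_k-ch_k\in[b_k/2,b_k]$ for all $k$. Both $h_k$ and $m_k$ tend to $0$ in case (i) and to $\infty$ in case (ii). Keeping $H$ fixed, we pass to a subsequence on which both are at least halved at each step in case (i), and at least doubled in case (ii). Put $\Delta_k=m_k-m_{k+1}$ in case (i), and $\Delta_k=m_k-m_{k-1}$ with $m_0=0$ in case (ii). The function
$$\lambda(u)=cu+\sum_k\Delta_k\,\chi(u/h_k)$$
is continuous and strongly monotone, with $\lambda(0)=0$ and $\lambda(h_k)=ch_k+m_k=b_k$. By the observation at (12), $F=(\lambda\circ H_1,H_2)$ is a uniform $P$-function. It satisfies $F(0)=0$ and $F(a_k,\xi_k)=(b_k,0)$.

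In case (i), the derivative of the $k$th term of the series vanishes outside $(h_k/2,h_k)$ and is at most $(b_k/h_k)\max\chi'$. These intervals are disjoint, and $b_k\asymp h_k$ by (15) and (17). Hence $\lambda$ is globally Lipschitz continuous, and $F\in\mathcal P(\alpha,d)$.

In case (ii), $F$ is smooth. Let $d<\infty$. If $\chi(H_1(x)/h_k)\ne0$, then $\|x\|>\kappa X_k$ by (18), and so $m_k\le L(\|x\|/\kappa)^d$ by (16). Applying this to the largest such $k$, if there is one, we get
$$|F_1(x)|\le c|H_1(x)|+L(\|x\|/\kappa)^d.$$
Thus $F\in\mathcal P(\alpha,d)$ in this case as well. □

**Proof of Theorem 5.1.** Assume (A$_\alpha$) and (B$_d$) for every $\phi_i$, and suppose that (13) holds for some $F\in\mathcal P(\alpha,d)$ with modulus $\mu$ and some points $x^k\ne x^*$.

If $\{x^k\}$ is bounded, take $w$, $i$ and a subsequence from Lemma 2.2. Put $s_k=x_i^k-x_i^*$ and $t_k=F_i(x^k)-w_i$. Then $(s_k,t_k)\to(0,0)$ and $s_kt_k\ge\mu\|x^k-x^*\|^2>0$, which implies $|s_k|\le|t_k|/\mu$. If $\alpha>0$, then $w=F(x^*)$ by continuity, and
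$$t_k^2\le C\|x^k-x^*\|^{2\alpha}\le C(s_kt_k/\mu)^\alpha.$$
Hence $|t_k|^{2-\alpha}\le L|s_k|^\alpha$ for some $L$. This is also true when $\alpha=0$. For large $k$, (A$_\alpha$) at $(x_i^*,w_i)$ gives
$$G(x^k,F(x^k))\ge c\,s_kt_k\ge c\mu\|x^k-x^*\|^2,$$
contrary to (13).

If $\{x^k\}$ is unbounded, take $i$ and a subsequence from Lemma 2.3. Put $a_k=x_i^k$ and $b_k=F_i(x^k)$. Then $|a_k|\to\infty$, $a_kb_k\ge\frac\mu2\|x^k\|^2$, and $|a_k|\le2|b_k|/\mu$. If $d<\infty$, we also have $|a_k|\ge\varepsilon\|x^k\|^{1/d}$, so that
$$|a_k|^{2d}\ge\varepsilon^{2d}\|x^k\|^2,\qquad |b_k|\le C\|x^k\|^d\le C\varepsilon^{-d^2}|a_k|^{d^2}.$$
Thus (B$_d$) gives $G(x^k,F(x^k))\ge c'\|x^k\|^2$ for some $c'>0$ and all large $k$, again contrary to (13).

For the converse, let $n\ge2$ and suppose, without loss of generality, that $\phi_1$ violates (A$_\alpha$) at $(z,w)$ or violates (B$_d$). In the latter case put $z=w=0$. There is then a sequence as in Lemma 5.1 with
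$$\phi_1(z+a_k,w+b_k)/X_k^2\to0.$$
Let $\tilde F$ be the map given by that lemma, and define
$$F(x)=\big(w+\tilde F_1(x_1-z,x_2),\ \tilde F_2(x_1-z,x_2),\ x_3,\dots,x_n\big).$$
This is a continuous map in $\mathcal P(\alpha,d)$ with solution $x^*=(z,0,\dots,0)$. Let $x^k=(z+a_k,\xi_k,0,\dots,0)$. Since $\xi_k>0$, all terms of (14) except the first vanish at $(x^k,F(x^k))$. Therefore $G(x^k,F(x^k))=o(X_k^2)$, whereas $\|x^k-x^*\|\ge\xi_k\asymp X_k$. Hence (1) fails. □

## 6. Applications

We first identify what is needed for the theorem of Kanzow, Yamashita and Fukushima.

**Corollary 6.1** *Let $p>0$ and let $g$ be given by (3). The following two conditions together imply that every $F\in\mathcal P$ satisfies (5) for some $\tau>0$. If $n\ge2$, they are also necessary.*

**(i)** *There is a $c>0$ such that $\psi_0(t)\ge c[t]_+^p$ for all $t\in\mathbb R$.*

**(ii)** *For every $i=1,\dots,n$, $v>0$ and $L\ge1$, there is a $c>0$ such that*
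$$\min\{\psi_i(s,t-v),\ \psi_i(s-v,t)\}\ge c\,(st)^p\quad\text{whenever }s,t\in(0,c],\ s\le Lt.$$

**Proof.** Put $\phi_i(a,b)=(\psi_0(ab)+\psi_i(-a,-b))^{1/p}$. Then $g(x)^{1/p}$ lies between positive multiples of $\sum_i\phi_i(x_i,F_i(x))$. By Theorem 5.1, it suffices to show that (i) and (ii) together are equivalent to (A$_0$) and (B$_\infty$) for all $\phi_i$.

Condition (i) gives (B$_\infty$). It also gives the inequality in (A$_0$) when $s,t>0$ or $(z,w)=(0,0)$, because then $(z+s)(w+t)\ge st$. The remaining points in (A$_0$) have the form $(-s,v-t)$ or $(v-s,-t)$, with $v>0$ and small $s,t>0$. At these points the term $\psi_0$ vanishes, and (A$_0$) reduces exactly to (ii).

Conversely, apply (A$_0$) at the origin and (B$_\infty$), both along the positive diagonal. This gives (i) for small and for large $t>0$. Continuity and positivity of $\psi_0$ cover the intermediate values. □

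Assumption (4) implies (i) and (ii), so Corollary 6.1 contains [7, Theorem 3.1]. The new conditions are strictly weaker. For instance, (ii) holds for
$$\psi_i(u)=e^{-\|u\|^2}\big([u_1]_+^p+[u_2]_+^{2p}\big),$$
which tends to zero at infinity and vanishes to order $2p$ in its second argument.

Theorem 5.1 also covers functions outside the family (3). Below we use the elementary inequality
$$|\min\{z+s,w+t\}|\ge\min\{|s|,|t|\}\quad\text{for }(z,w)\in\mathcal C_1,\ st>0. \tag{20}$$
It follows from $z,w\ge0$ when $s,t>0$, and from $\min\{z,w\}=0$ when $s,t<0$.

**Example 6.1**

**(i)** The NCP-function
$$\phi(a,b)=\min\{[ab]_+,b^2\}+\min\{1,[-a]_++[-b]_+^2\}$$
is nowhere larger than the function $[ab]_++[-a]_++[-b]_+$ on which the proof in [7] rests. On the nonnegative quadrant it is comparable to the regularized gap function [18]. Its first term gives (B$_\infty$), and gives (A$_0$) when $s,t>0$ or $(z,w)=(0,0)$. In the remaining cases, for small $s,t$, its second term is at least $\min\{|s|,t^2\}\ge st/L$. Hence (14) with $\phi_i=\phi$ provides a global error bound for every $F\in\mathcal P$.

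**(ii)** With $m=\min\{a,b\}$, consider the following variant of the penalized functions in [8, 9]:
$$\phi(a,b)=m^2+\frac{m^2}{1+m^2}[ab]_+.$$
By (20), it satisfies (A$_1$) and (B$_\infty$). Hence (14) with $\phi_i=\phi$ provides a global error bound for every locally Lipschitz continuous uniform $P$-function, whatever its growth. For such $F$ we also have $r(x)\le C\|x-x^*\|$ on each bounded set. There $G(x,F(x))$ is therefore of exact order $\|x-x^*\|^2$.

We now return to the natural residual.

**Corollary 6.2** *Let $0\le\alpha\le1$ and $1\le d\le\infty$.*

**(a)** *If $d<\infty$, then for every $F\in\mathcal P(\alpha,d)$ there is a $\tau>0$ such that*
$$\|x-x^*\|\le\tau\big(r(x)^{1/(2-\alpha)}+r(x)^d\big)\quad\text{for all }x\in\mathbb R^n.$$

**(b)** *Let $n\ge2$, and let $\theta:[0,\infty)\to[0,\infty)$ be any function. Suppose that for every continuous $F\in\mathcal P(\alpha,d)$ there is a $\tau>0$ with $\|x-x^*\|\le\tau\theta(r(x))$ for all $x$. Then $d<\infty$ and*
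$$\liminf_{u\downarrow0}\frac{\theta(u)}{u^{1/(2-\alpha)}}>0,\qquad \liminf_{u\to\infty}\frac{\theta(u)}{u^d}>0.$$

**Proof.** (a) Let $\phi(a,b)=|\min\{a,b\}|^{2/(2-\alpha)}+|\min\{a,b\}|^{2d}$. Under the restrictions in (A$_\alpha$), inequality (20) gives $\phi(z+s,w+t)\ge(|s|/L)^{2/(2-\alpha)}$, while $st\le L|s|^{2/(2-\alpha)}$. Under the restrictions in (B$_d$), it gives $\phi(a,b)\ge(|a|/L)^{2d}$. Both conditions therefore hold, and Theorem 5.1 yields the bound.

(b) Let $0<a_k\le b_k$ satisfy either case of Lemma 5.1 with $L=1$. Extend the map of that lemma by $F_j(x)=x_j$ for $j\ge3$. At $x^k=(a_k,\xi_k,0,\dots,0)$ we have $r(x^k)=a_k$ and $\|x^k-x^*\|\ge\xi_k\asymp X_k$. The hypothesis therefore excludes
$$\theta(a_k)/X_k\to0. \tag{21}$$
We show that the failure of any of the assertions produces such a sequence.

If $d=\infty$, take $a_k=k$ and $b_k=k+\theta(k)^2$. Then $\theta(a_k)/X_k\le k^{-1/2}$, so (21) holds.

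If $d<\infty$ and $\theta(a_k)/a_k^d\to0$ for some $a_k\to\infty$, take $b_k=a_k^{2d-1}$. This is admissible because $1\le2d-1\le d^2$, and it gives $X_k=a_k^d$.

Finally, suppose that $\theta(a_k)/a_k^{1/(2-\alpha)}\to0$ for some $a_k\downarrow0$. If $\alpha>0$, take $b_k=a_k^{\alpha/(2-\alpha)}$, so that $X_k=a_k^{1/(2-\alpha)}$. If $\alpha=0$, take $b_k=a_k+\theta(a_k)/\sqrt{a_k}$. Then $b_k\to0$ and $\theta(a_k)/X_k\le\sqrt{b_k}$. In both cases (21) holds. □

By the comparisons in [4, 5], the exponents $1/(2-\alpha)$ and $d$ are also valid, and optimal for $n\ge2$, for the Fischer–Burmeister residual and for the square root of the implicit Lagrangian. In particular, for $n\ge2$ these two residuals and $r$ give a linear global error bound throughout $\mathcal P(\alpha,d)$ exactly when $\alpha=d=1$.

The failure for $d=\infty$ occurs already in smooth strongly convex minimization. Given $\theta$, put $b_k=k+\theta(k)^2$, $x^k=(k,\sqrt{kb_k})$ and $y^k=(b_k,0)$. Then $\langle x^k,y^k\rangle\ge\frac12\|x^k\|^2$ and $\langle x^k,y^k\rangle/\|y^k\|=k$. Lemma 3.1(ii) gives a strongly convex $C^\infty$ function on $\mathbb R^2$ whose gradient satisfies $x^*=0$ and $\|x^k\|>\sqrt k\,\theta(r(x^k))$ along a subsequence.

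## 7. Final remarks

We have replaced the sufficient condition of [7] by a necessary and sufficient one, valid for all residuals in the sense of Definition 1.1. For sums of NCP-functions with $n\ge2$, the two features of $F$ act separately: its local regularity determines what is needed near the complementarity set, and its growth determines what is needed at infinity.

As in [7], the constant $\tau$ depends on $F$, and we have not estimated it. Merit functions that evaluate $F$ at further points, or use its derivatives, are outside Definition 1.1. The maps of Lemma 5.1 are in general not polynomial, so Corollary 6.2 does not assert optimality within a class of polynomial maps. It also remains open to characterize the residuals that are not of the form (14) for the classes $\mathcal P(\alpha,d)$ with $(\alpha,d)\ne(0,\infty)$.
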